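# On the attainable convergence rates of nonlinear stepsize control algorithms for convex optimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grapiglia, Yuan and Yuan [Optim. Methods Softw. 31 (2016), pp. 591–604] studied a class of Nonlinear Stepsize Control (NSC) algorithms that contains the classical trust-region method and adaptive cubic regularization (ARC). For convex objectives, with a bounded level set and bounded model Hessians, their analysis gives optimality gaps $D_k=\mathcal O(1/k)$. We determine how far this rate can be improved on a fixed objective of $n$ variables. Under the same conditions, $\sum_k k^{-1}(kD_k)^{(n+1)/4}<\infty$. Conversely, every positive non-increasing sequence that passes this test is eventually a lower bound for the gaps on some strictly convex $C^2$ function with bounded Hessian and bounded level sets. This holds even for the trust-region and ARC methods with exact Hessians and exact subproblem solutions. The smallest gradient norm obeys the same characterization with exponent $(n+1)/2$. In particular, the gaps are guaranteed to be summable if and only if $n\le3$.

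**Keywords:** complexity lower bounds; trust-region methods; regularization methods; gradient dominated functions; nested convex sets

**AMS Subject Classification:** 90C25; 90C60; 65K05; 49M15; 52A20

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable and attains its minimum value $f_*$. For iterates $x_1,x_2,\dots$ we write

$$g_k=\nabla f(x_k),\qquad D_k=f(x_k)-f_*,\qquad G_k=\min_{i\le k}\|g_i\|.$$

A complexity bound is usually called sharp if, for each tolerance $\epsilon$, some objective attains it. That objective may change with $\epsilon$. It is a finer question which sequences $\{D_k\}$ and $\{G_k\}$ can occur in a single run on a single objective.

For convex $f$ with bounded level sets, Cartis *et al.* [7] proved that the basic ARC algorithm [6] reaches $D_k\le\epsilon$ within $\mathcal O(\epsilon^{-1})$ iterations. Grapiglia *et al.* [10] extended this bound to a class of algorithms in the NSC framework of Toint [17] (see [11] for the non-convex case). They also gave a bound of $\mathcal O(\epsilon^{-2})$ for reaching $G_k\le\epsilon$, which Garmanjani [9] reduced to $\mathcal O(\epsilon^{-1})$. Recently, Sirotenko [16] obtained $\mathcal O(\epsilon^{-1/(1+\nu)})$ for the gap of the classical trust-region method, assuming exact $\nu$-Hölder continuous Hessians and a fraction of the optimal model decrease. The dimension plays no role in the order of these bounds.

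For a fixed objective, more is known about gradient methods. Lee and Wright [13] proved $o(1/k)$ rates for several of them on convex problems, and Gratton *et al.* [12] gave refinements of the same kind for non-convex problems. The work closest to ours is that of Siegel and Wojtowytsch [15]. They showed that the gaps of gradient descent are summable, and that integrability is the exact restriction on the decay of a convex gradient flow in Hilbert space. In finite dimension they obtained $\liminf_{t\to\infty}t\log^2t\,(f(x(t))-f_*)=0$ for the flow, and showed that the possible decay curves are the same for every $n$. Their arguments use the fact that the trajectory never moves away from a minimizer. Trust-region iterates do not have this property.

We study the NSC algorithms of [10, Section 3], which can be written as follows.

**Algorithm 1** (NSC algorithm with $\alpha+\beta=1$)

**Step 0** Choose $x_1\in\mathbb R^n$, $H_1\in\mathbb R^{n\times n}$, $\delta_1>0$, $\alpha\in(0,1]$, $0<\gamma_1<\gamma_2<\gamma_3<1<\gamma_4$ and $0<\eta_1\le\eta_2<1$. Put $\beta=1-\alpha$ and $k=1$.

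**Step 1** Let $\Delta_k=\delta_k^\alpha\|g_k\|^\beta$. Find a model $m_k$ and a step $s_k$ such that, for fixed positive constants $\kappa_m,\kappa_s,\kappa_\delta,\kappa_c$,

$$m_k(x_k)=f(x_k),\qquad f(x_k+s)-m_k(x_k+s)\le\kappa_m\|s\|^2\quad\text{for all }s,\tag{2}$$

$$\|s_k\|\le\kappa_s\Delta_k\quad\text{if }\delta_k\le\kappa_\delta\|g_k\|,\tag{3}$$

$$m_k(x_k)-m_k(x_k+s_k)\ge\kappa_c\|g_k\|\min\left\{\frac{\|g_k\|}{1+\|H_k\|},\Delta_k\right\}.\tag{4}$$

**Step 2** Let $\rho_k=\dfrac{f(x_k)-f(x_k+s_k)}{m_k(x_k)-m_k(x_k+s_k)}$. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise. Select

$$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k],&\rho_k<\eta_1,\\ [\gamma_2\delta_k,\gamma_3\delta_k],&\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\gamma_4\delta_k],&\rho_k\ge\eta_2.\end{cases}\tag{5}$$

**Step 3** Form $H_{k+1}$, increase $k$ by one and return to Step 1.

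*Remark 1* In [10], the two occurrences of $\|g_k\|$ in (4) may be replaced by larger criticality measures. Such runs also satisfy (4), so they are covered. We assume $D_1>0$. If some $g_k$ vanishes, the algorithm stops and we put $D_i=G_i=0$ for $i\ge k$.

Our upper bounds require two conditions:

**A1** $\|H_k\|\le\kappa_H$ for all $k$.

**A2** $f$ is convex, and $\{x:f(x)\le f(x_1)\}$ lies in the closed ball $B(x_*,R)$ around a minimizer $x_*$.

For a non-negative sequence $a=\{a_k\}_{k\ge1}$ and $r>0$, define

$$\Sigma_r(a)=\sum_{k\ge1}\frac{(ka_k)^r}{k}.$$

We prove that A1–A2 imply

$$\Sigma_{(n+1)/4}(D)<\infty\qquad\text{and}\qquad\Sigma_{(n+1)/2}(G)<\infty\tag{6}$$

(Theorem 2.5). We then show that neither statement can be strengthened. Any positive non-increasing sequence that passes one of these tests is eventually a lower bound for $D_k$, or for $G_k$ respectively, on some strictly convex $C^2$ function with bounded Hessian and bounded level sets (Theorem 3.5). The examples work for the trust-region and ARC methods with exact Hessians and exact subproblem solutions. In the trust-region case every step is a full Newton step.

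Thus the borderline rate for the gap is

$$\frac1{k(\log k)^{4/(n+1)}}.$$

For $n=1$ it coincides with that of gradient flows, but it deteriorates with every additional variable. For $n\ge4$, the trust-region Newton method can have non-summable gaps, which gradient descent with a small fixed stepsize never has on a smooth convex function with a minimizer.

In [10], convexity enters only through the inequality $f(x)-f_*\le R\|\nabla f(x)\|$, which says that $f$ is *gradient dominated of degree one* [14]. Our upper bounds come from a sharp strengthening of this inequality: the domination constants at dyadic levels form a sequence in $\ell^{(n+1)/2}$ (Lemma 2.2).

Section 2 proves (6), and Section 3 constructs the examples. Section 4 derives explicit rates and shows that gradient domination alone does not even give $D_k=o(1/k)$. Section 5 discusses the scope of the results.

## 2. Asymptotic complexity analysis: Upper bounds

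From now on, let

$$q=\frac{n+1}2,\qquad N_a(\epsilon)=\#\{k:a_k>\epsilon\}.$$

Iteration $k$ is *successful* if $\rho_k\ge\eta_1$, and $S_k$ is the set of successful iterations up to $k$. In this section, $C$ denotes constants that depend only on $n$, $R$, $\kappa_H$, the constants of Algorithm 1 and an upper bound on $\|g_1\|$.

Let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$, with $\omega_0=1$. A cap of height $d\le r$ in a ball of radius $r$ has volume

$$V(r,d)=\omega_{n-1}\int_0^d\big(t(2r-t)\big)^{q-1}dt.$$

Comparing the unit ball with a cylinder and a double cone gives $1/2\le\omega_{n-1}/\omega_n\le n/2\le q$. Hence

$$\frac1{2q}\,r^{q-1}d^q\le\frac{V(r,d)}{\omega_n}\le(2r)^{q-1}d^q.\tag{7}$$

The first lemma concerns nested convex sets. The device of passing to a larger, round body and working with caps is classical in the approximation of convex sets; see Dudley [8].

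**LEMMA 2.1** *Let $B(x_*,R)\supset C_0\supset C_1\supset\cdots$ be compact convex sets containing $x_*$, and let $d_j=\max_{x\in C_j}\operatorname{dist}(x,C_{j+1})$. Then $\sum_{j\ge0}d_j^q\le(6R)^q$.*

*Proof* Note that $d_j\le R$. Suppose $d_j>0$. Let $z\in C_j$ attain the maximum, let $y$ be its projection onto $C_{j+1}$, and put $u=(z-y)/d_j$. The set $C_j+B(0,R)$ contains $B(z,R)$, whereas

$$C_{j+1}+B(0,R)\subset\{x:u^{\mathrm T}(x-z)\le R-d_j\}.$$

So the volumes of these two nested sets differ by at least $V(R,d_j)$. The differences add up to at most $\omega_n(2R)^n$. Since $n=2q-1$, (7) yields $\sum_jd_j^q\le q4^qR^q\le(6R)^q$. ■

To measure gradient domination level by level, define

$$\mu(t)=\inf\{\|\nabla f(x)\|:f(x)-f_*\ge t\},\qquad t_j=2^{-j}D_1,\qquad\ell_j=\frac{t_j}{\mu(t_j)}.$$

The analysis in [10] uses only the boundedness of $\{\ell_j\}$. The link between slopes and distances of sublevel sets in the next proof follows Bolte *et al.* [3].

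**LEMMA 2.2** *If* A2 *holds, then $\sum_{j\ge0}\ell_j^q\le(12R)^q$.*

*Proof* Apply Lemma 2.1 to $C_j=\{x:f(x)-f_*\le t_j\}$. Suppose $f(x)-f_*\ge t_j$. Let $y$ be the projection of $x$ onto $C_{j+1}$, and take $z$ on the segment $[y,x]$ with $f(z)-f_*=t_j$. The projection of $z$ onto $C_{j+1}$ is also $y$, so $\|z-y\|\le d_j$. By convexity along the segment,

$$\|\nabla f(x)\|\ge\frac{f(z)-f(y)}{\|z-y\|}\ge\frac{t_j}{2d_j}.$$

Therefore $\ell_j\le2d_j$. ■

*Remark 2* In this setting the Kurdyka–Łojasiewicz inequality amounts to $\sum_j\ell_j<\infty$, and it can fail for convex functions of two variables [3]. Lemma 2.2 is a substitute that always holds. Its exponent is optimal (Remark 3).

The following lemma contains all that we need from the algorithm. It adapts the arguments of [10, Section 2], with $G_k$ in place of $D_k$.

**LEMMA 2.3** *Let* A1 *hold, and put*

$$\kappa=\min\left\{\kappa_\delta,\ (1+\kappa_H)^{-1/\alpha},\ \Big(\frac{(1-\eta_2)\kappa_c}{\kappa_m\kappa_s^2}\Big)^{1/\alpha}\right\},\quad\tau=\min\Big\{\frac{\delta_1}{\|g_1\|},\gamma_1\kappa\Big\},\quad\kappa_u=\eta_1\kappa_c\tau^\alpha.$$

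*Then, whenever $G_k>0$,*

$$D_k-D_{k+1}\ge\kappa_uG_k^2\quad\text{if }k\text{ is successful},\tag{8}$$

$$k\le C\big(1+|S_k|+\log_+(1/G_k)\big).\tag{9}$$

*Proof* If $\delta_k\le\kappa\|g_k\|$, then $\Delta_k\le\kappa^\alpha\|g_k\|\le\|g_k\|/(1+\kappa_H)$. By (2)–(4),

$$1-\rho_k\le\frac{\kappa_m\kappa_s^2\Delta_k^2}{\kappa_c\|g_k\|\Delta_k}\le1-\eta_2,$$

so $\delta_{k+1}\ge\delta_k$. If instead $\delta_k>\kappa\|g_k\|$, then $\delta_{k+1}\ge\gamma_1\kappa\|g_k\|$. Induction now gives $\delta_k\ge\tau G_k$. Hence $\Delta_k\ge\tau^\alpha G_k$, and (8) follows from (4) and $\tau^\alpha\le1/(1+\kappa_H)$. Finally, (5) gives

$$\tau G_k\le\delta_k\le\delta_1\gamma_2^{k-1}(\gamma_4/\gamma_2)^{|S_k|},$$

and taking logarithms proves (9). ■

We also need two equivalent forms of the test in (6).

**LEMMA 2.4** *Let $a$ be non-negative and non-increasing, let $r,\epsilon_0>0$, and put $\epsilon_j=2^{-j}\epsilon_0$. If one of the series*

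$$\Sigma_r(a),\qquad\sum_{j\ge0}(2^ja_{2^j})^r,\qquad\sum_{j\ge0}\big(\epsilon_jN_a(\epsilon_j)\big)^r$$

*is finite, then so are the other two.*

*Proof* The first two are compared by grouping the indices into dyadic blocks. For the third, note that $k^r-(k-1)^r$ lies between two positive multiples of $k^{r-1}$, and that

$$\sum_{k\ge1}\big(k^r-(k-1)^r\big)a_k^r=r\int_0^{a_1}N_a(\epsilon)^r\epsilon^{r-1}d\epsilon.$$

Split the integral at the points $\epsilon_j$ and use the monotonicity of $N_a$. ■

**THEOREM 2.5** *If* A1–A2 *hold, then every run of Algorithm* 1 *satisfies*

$$\sum_{j\ge0}\big(t_jN_D(t_j)\big)^{(n+1)/4}\le C.\tag{10}$$

*Moreover, $\Sigma_{(n+1)/4}(D)<\infty$ and $\Sigma_{(n+1)/2}(G)<\infty$.*

*Proof* If $t_i<D_k\le t_{i-1}$, then $G_k\ge\mu(t_i)$. By (8), the number of successful iterations in this range is at most

$$\frac{t_{i-1}}{\kappa_u\mu(t_i)^2}=\frac{2\ell_i^2}{\kappa_ut_i}.$$

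If $D_k>t_j$, convexity gives $G_k\ge t_j/R$. We insert both estimates into (9), and use $t\log_+(R/t)\le\sqrt{Rt}$ and $t_j\le2^{-j}R\|g_1\|$. This gives

$$t_jN_D(t_j)\le C\Big(2^{-j/2}+\sum_{i=1}^j2^{i-j}\ell_i^2\Big).$$

Convolution with $\{2^{-j}\}_{j\ge0}$ is bounded on the space of $r$-summable sequences for every $r>0$. This follows from Young's inequality if $r\ge1$, and from subadditivity of $t^r$ if $r<1$. Taking $r=q/2$ and applying Lemma 2.2, we obtain (10). Lemma 2.4 then gives $\Sigma_{q/2}(D)<\infty$.

For the gradients we may assume that the run is infinite. By (9), there are then infinitely many successful iterations $k_1<k_2<\cdots$. Put $\hat G_i=G_{k_i}$. Summing (8) over $k_i,\dots,k_{2i-1}$ gives

$$\kappa_u\,i\,\hat G_{2i}^2\le D_{k_i}\le D_i.$$

Thus $(2^j\hat G_{2^{j+1}})^2\le2^jD_{2^j}/\kappa_u$, and $\Sigma_q(\hat G)<\infty$ by Lemma 2.4. By (9),

$$N_G(\epsilon)\le C\big(1+N_{\hat G}(\epsilon)+\log_+(1/\epsilon)\big).$$

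One more application of Lemma 2.4 gives $\Sigma_q(G)<\infty$. ■

## 3. Asymptotic complexity analysis: Lower bounds

By an *exact method* we mean one of the following, with $H_k=\nabla^2f(x_k)$:

- **TR.** The power $\alpha\in(0,1]$ is arbitrary, and $s_k$ minimizes $m_k(x_k+s)=f(x_k)+g_k^{\mathrm T}s+\frac12s^{\mathrm T}H_ks$ subject to $\|s\|\le\Delta_k$. The classical method has $\alpha=1$.
- **ARC.** Here $\alpha=1/2$, the term $\|s\|^3/(3\delta_k)$ is added to the model, and $s_k$ minimizes the model over $\mathbb R^n$.

The numerical parameters of Step 0 are arbitrary but fixed. So is the rule for making the choice in (5). It may be any deterministic function of the points, values and gradients up to index $k+1$, and of the $\delta_i$ and $H_i$ up to index $k$.

Let $\mathcal F_n$ be the class of functions $f\in C^2(\mathbb R^n)$ with $f(0)=0$ and $\nabla f(0)=0$ whose Hessian is bounded, and positive definite away from the origin. These functions are strictly convex and have bounded level sets.

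If $0\preceq\nabla^2f\preceq LI$, an exact method satisfies (2)–(4) and A1 with $\kappa_m=\kappa_H=L$, $\kappa_s=\kappa_\delta=1$ and $\kappa_c=1/6$. To see (4), compare $s_k$ with the steepest descent step whose length is the minimum in (4). For ARC, (3) follows from $(H_k+\|s_k\|I/\delta_k)s_k=-g_k$. Hence Theorem 2.5 applies to all the examples of this section.

We begin with a converse to Lemma 2.1. Nested convex sets are the basis of the planar counterexamples in [3,4]. Here we have to realize an arbitrary $q$-summable sequence of distances in $\mathbb R^n$, which we do by repeatedly cutting off the farthest point.

**LEMMA 3.1** *Let $d_j\ge0$ satisfy $\sum_{j\ge0}d_j^q\le1$. There are unit vectors $u_j$ and positive numbers $r_j,e_j$, with $r_0=20$, such that the sets*

$$K_0=B(0,r_0),\qquad K_{j+1}=\{x\in K_j:|u_j^{\mathrm T}x|\le r_j-e_j\}$$

*and these numbers satisfy:*

(a) *$r_ju_j\in K_j\subset B(0,r_j)$, $\ r_j-e_j\le r_{j+1}\le r_j$ and $r_j\to0$;*

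(b) *$d_j\le e_j\le r_j/4$, $\ e_0\ge1$ and $e_j/2\le e_{j+1}\le3e_j$.*

*If $n=1$, one can take $u_j=1$ for all $j$.*

*Proof* Define $\tilde d_j>0$ and $T_j$ by

$$\tilde d_j^{\,q}=2^{-jq}+\sum_{i\ge0}2^{-q|i-j|}d_i^q,\qquad T_j=\sum_{i\ge j}\tilde d_i^{\,q}.$$

Then $\tilde d_j\ge d_j$, $\tilde d_0\ge1$, $\tilde d_{j+1}/\tilde d_j\in[1/2,2]$ and $T_0\le5$. Given $K_j$, put

$$v_j=\big(\operatorname{vol}(K_j)/\omega_n\big)^{1/n},\qquad Z_j=(v_j/4)^q-T_j.$$

We have $Z_0\ge0$. Suppose that the construction has reached $K_j$, with $Z_j\ge0$. Let $r_ju_j$ be a point of largest norm in $K_j$; if $n=1$, symmetry allows $u_j=1$. Set

$$e_j^q=\tilde d_j^{\,q}+Z_j/2.\tag{11}$$

Then $\tilde d_j\le e_j\le v_j/4\le r_j/4$. The radii are non-increasing, so each earlier slab has half-width at least $r_j/2$. Therefore $K_j\supset B(0,r_j/2)$ and $r_j\le2v_j$.

The set $K_j\setminus K_{j+1}$ lies in two caps of $B(0,r_j)$ of height $e_j$. By (7),

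$$v_j^n-v_{j+1}^n\le2(2r_j)^{q-1}e_j^q\le4^qv_j^{q-1}e_j^q.$$

Since $n-q=q-1\ge0$, it follows that

$$v_j^q-v_{j+1}^q\le v_j^{q-n}(v_j^n-v_{j+1}^n)\le4^qe_j^q.$$

Together with (11) and $v_{j+1}\le v_j$, this yields

$$Z_j/2\le Z_{j+1}\le Z_j+\tilde d_j^{\,q}.$$

So the construction continues. These inequalities also give $2^{-q}e_j^q\le e_{j+1}^q\le(2^q+\frac12)e_j^q\le3^qe_j^q$, which completes (b).

The point $(r_j-e_j)u_j$ belongs to $K_{j+1}$, so $r_{j+1}\ge r_j-e_j$. Finally, suppose $\inf_jr_j>0$. Then $\inf_jv_j>0$, and $T_j\to0$ together with (11) gives $\inf_je_j>0$. But $\|r_iu_i-r_ju_j\|\ge e_i$ for all $i<j$, which is then impossible for a bounded sequence. ■

We next turn these sets into a function. Put $w_j=4^{-j}/e_j$, so that

$$1/5\le w_0\le1,\qquad w_j/12\le w_{j+1}\le w_j/2,\tag{12}$$

and define

$$h(x)=\Big(\sum_{j\ge0}w_j^3\Big[\big(|u_j^{\mathrm T}x|-r_j+e_j\big)_+^3+\big(\|x\|-r_j\big)_+^3\Big]\Big)^{1/3}.\tag{13}$$

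The lemma below shows that the smallest slope of $h$ at level $4^{-j}$ is of order $w_j$. It also provides a curve that visits points with such a slope at every one of these levels.

**LEMMA 3.2** *The function $h$ has the following properties.*

(a) *It is convex, $h(0)=0$, and it is positive and $C^2$ away from the origin. Also, $\{h\le1\}\subset B(0,25)$.*

(b) *Away from the origin, $\|\nabla h\|\le2$, $\|\nabla^2h\|\le6/h$ and $\nabla^2h+\nabla h\nabla h^{\mathrm T}\succ0$.*

(c) *If $x$ is a positive multiple of $u_j$ and $h(x)\le4^{-j}$, then $\|\nabla h(x)\|\le2w_j$.*

(d) *If $h(x)\ge4^{1-j}$, then $\|\nabla h(x)\|\ge w_j/8$.*

(e) *There is a continuous, piecewise $C^1$ curve $z:(0,1]\to\mathbb R^n$ such that $h(z(t))=t$ and $\|z'(t)\|\le C_*t^{-2}$, where $C_*$ is an absolute constant. For $t\in[4^{-j}/2,4^{-j}]$, the point $z(t)$ is a positive multiple of $u_j$.*

*Proof* (a), (b). The function $h$ is the 3-norm of a family of non-negative convex functions $\phi(x)=w(\|\Pi x\|-r)_+$, where $\Pi$ is an orthogonal projector and $r>0$. Hence $h$ is convex. Each $\phi^3$ is $C^2$. Where $\phi>0$, with $\hat x=\Pi x/\|\Pi x\|$,

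$$\nabla^2(\phi^3)=6w^2\phi\,\hat x\hat x^{\mathrm T}+\frac{3w\phi^2}{\|\Pi x\|}(\Pi-\hat x\hat x^{\mathrm T}).$$

This matrix has norm at most $6w^2\phi$, and it is positive definite if $\Pi=I$. Since $\phi\le w\|x\|$, the series for $h^3$ converges locally uniformly together with two derivatives. As $r_j\to0$, some term with $\Pi=I$ is positive at each $x\ne0$. At such points, therefore,

$$0\prec\nabla^2(h^3)=3h^2\nabla^2h+6h\nabla h\nabla h^{\mathrm T}\preceq12h\sum_jw_j^2\,I\preceq16h\,I.$$

Both matrices in the middle are positive semidefinite, so the assertions on $\nabla^2h$ follow. Hölder's inequality gives

$$\|\nabla h(x)\|\le\sum_{\phi(x)>0}\Big(\frac{\phi(x)}{h(x)}\Big)^2w\le\Big(\sum_{\phi(x)>0}w^3\Big)^{1/3},\tag{14}$$

which is at most 2 by (12). The inclusion in (a) follows from $h(x)\ge(\|x\|-20)/5$.

(c). By (a), $h$ is strictly increasing along rays from the origin. Since $h(r_ju_j)\ge w_je_j=4^{-j}$, the point $x$ lies between $0$ and $r_ju_j$, and so in $K_j$. On $K_j$, all terms of (13) with index below $j$ vanish. Now (12) and (14) give the bound.

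(d). For $y\in K_j$ and $i\ge j$, both positive parts with index $i$ in (13) are at most

$$r_j-r_i+e_i\le e_j+\dots+e_i\le2^{i-j+1}e_i.$$

Summing gives $h(y)^3\le\frac{128}{7}4^{-3j}$, so $h\le3\cdot4^{-j}$ on $K_j$. In particular $x\notin K_j$.

Let $y$ be the last point of $K_j$ on the segment from $0$ to $x$. If $\|y\|=r_0$, then $h(x)\ge w_0\|x-y\|$. Otherwise $|u_i^{\mathrm T}y|=r_i-e_i$ for some $i<j$, and

$$h(x)\ge w_i\big(|u_i^{\mathrm T}x|-r_i+e_i\big)=w_i\frac{r_i-e_i}{\|y\|}\|x-y\|\ge\frac{w_i}2\|x-y\|.$$

In both cases $\|x-y\|\le2h(x)/w_j$. Since $h(y)\le\frac34h(x)$, convexity gives

$$\|\nabla h(x)\|\ge\frac{h(x)-h(y)}{\|x-y\|}\ge\frac{w_j}8.$$

(e). Let $v(t)=u_j$ on $[4^{-j}/2,4^{-j}]$. On $[4^{-j-1},4^{-j}/2]$, let $v$ join $u_{j+1}$ to $u_j$ at constant speed along a shortest arc of the unit sphere. If $n=1$, $v$ is constant. Then $\|v'(t)\|\le2\pi/t$.

Put $z(t)=\varrho(t)v(t)$, where $\varrho(t)\in(0,25]$ is determined by $h(z(t))=t$. Convexity gives $\nabla h(z)^{\mathrm T}v\ge t/25$, so the implicit function theorem applies, and

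$$\varrho'\,\nabla h(z)^{\mathrm T}v+\varrho\,\nabla h(z)^{\mathrm T}v'=1.$$

Thus $|\varrho'|\le(25/t)(1+100\pi/t)$, and the bound on $z'$ follows. ■

To steer an exact method along this curve, we prescribe its Hessians. We use the standard logarithmic cut-off; see [2] for a general principle of this kind.

**LEMMA 3.3** *Let $F\in C^2(\mathbb R^n)$ with $A=\nabla^2F(\bar x)\succ0$, and let $H\succ0$ be symmetric. For every sufficiently small $\varepsilon>0$ there is a smooth function $\varphi$, supported in $B(\bar x,\varepsilon)$, such that*

$$\varphi(\bar x)=0,\qquad\nabla\varphi(\bar x)=0,\qquad\nabla^2(F+\varphi)(\bar x)=H.$$

*Moreover, $\nabla^2(F+\varphi)\succ0$ and $\|\nabla^2\varphi\|\le2\|H-A\|$ on this ball.*

*Proof* Assume $\bar x=0$ and put $E=H-A$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For $T\ge1$, let

$$\psi(y)=\zeta\big(T^{-1}\log(\|y\|/\varepsilon)\big),\qquad\psi(0)=1,\qquad\varphi(y)=\tfrac12\psi(y)\,y^{\mathrm T}Ey.$$

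The three equalities hold because $\psi=1$ near the origin. Both $\|y\|\|\nabla\psi(y)\|$ and $\|y\|^2\|\nabla^2\psi(y)\|$ are $\mathcal O(1/T)$, uniformly in $y$ and $\varepsilon$. Hence $\nabla^2\varphi=\psi E+\mathcal O(\|E\|/T)$, and

$$\nabla^2(F+\varphi)(y)=\big[(1-\psi)A+\psi H\big]+\big[\nabla^2F(y)-A\big]+\mathcal O(\|E\|/T).$$

The first bracket is uniformly positive definite. It remains to take $\varepsilon$ small and $T$ large. ■

We can now build the run. As in the examples of Cartis *et al.* [5], the iterates are chosen first and the objective is fitted to them afterwards. The sequence $\{\lambda_k\}$ below makes the Hessian continuous at the minimizer.

**LEMMA 3.4** *Fix an exact method. There are constants $b,c\in(0,1)$, $L>0$ and $j_0\in\mathbb N$, depending only on $\alpha$ and $\delta_1$, with the following property. Let $d_j\ge0$ satisfy $\sum_jd_j^q\le1$, and let $\{\lambda_k\}\subset[0,1]$ be non-increasing with limit zero. Then there are $f\in\mathcal F_n$ and $x_1$ such that $\|\nabla^2f\|\le L$ and* A2 *holds with $R=26$. The run satisfies $D_1=b^{j_0}$, $0<D_k\to0$, and*

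$$D_k\le b^{j+1}\ \Longrightarrow\ k\ge c\lambda_kd_j^2b^{-j}\qquad(j\ge j_0),\tag{15}$$

$$D_k\le b^{j_0+1}\ \Longrightarrow\ kG_k^2\ge c\lambda_kD_k.\tag{16}$$

*Every iteration has $\rho_k\ge1$, and for TR every step is the Newton step.*

*Proof* In this proof, $C$ and $c$ denote positive constants that depend only on $\alpha$ and $\delta_1$.

*The base function.* Put $M=11/\alpha$ and $b=4^{-M}$. Define $\Theta$ on $[0,\infty)$ by

$$\Theta(0)=\Theta'(0)=0,\qquad\Theta''(t)=M(M-1)\min\{t,1\}^{M-2}.$$

Let $F=\Theta\circ h$, so that $F=h^M$ on $\{h\le1\}$. Since $\Theta'(t)\le t\Theta''(t)$, Lemma 3.2(b) gives, away from the origin,

$$0\prec\nabla^2F\preceq C\min\{h,1\}^{M-2}I.\tag{17}$$

It follows that $F\in\mathcal F_n$ and $\nabla^2F(0)=0$.

*The iterates.* Starting from $h_1=4^{-j_0}$, define

$$x_k=z(h_k),\qquad g_k=\nabla F(x_k),\qquad p_k=\frac{\|g_k\|^2}{\max\{\lambda_k,h_k\}},\qquad h_{k+1}^M=h_k^M-p_k,$$

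and put $s_k=x_{k+1}-x_k$. Thus $p_k=F(x_k)-F(x_{k+1})$. By convexity and Lemma 3.2(a),(b),

$$h_k^M/25\le\|g_k\|\le2Mh_k^{M-1},\qquad\|g_k\|^2\le p_k\le C\|g_k\|h_k^{M-2}\le Ch_k^{2M-3}.\tag{18}$$

For large $j_0$, the recursion is therefore well defined and $\frac34h_k\le h_{k+1}<h_k$. The lower bounds in (18) force $h_k\to0$. So the points $x_k$ are distinct, non-zero and converge to the origin.

Since $h_k-h_{k+1}\le p_kh_k^{1-M}$, Lemma 3.2(e) and (18) give

$$\|s_k\|\le C\|g_k\|h_k^{-3}.$$

The segment $[x_k,x_{k+1}]$ lies in $\{h\le h_k\}$. Using (17) and (18), we obtain

$$0\le-p_k-g_k^{\mathrm T}s_k\le Ch_k^{M-8}p_k,\qquad\|s_k\|\le Ch_k^{\alpha(M-1)-3}\|g_k\|^\beta,$$

$$\|s_k\|^2\le Ch_k^{M-7}\|g_k\|,\qquad\|s_k\|^3\le Ch_k^{M-10}p_k.$$

All four powers of $h_k$ are positive. We fix $j_0$ so large that, for all $k$,

$$p_k\le-g_k^{\mathrm T}s_k\le\tfrac32p_k,\qquad\|s_k\|<\delta_1^\alpha\|g_k\|^\beta,\qquad\frac{\|s_k\|^2}{\delta_1}\le\|g_k\|,\qquad\frac{\|s_k\|^3}{\delta_1}\le\frac{p_k}2.\tag{19}$$

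*The Hessians.* We define $H_k$ and $\delta_{k+1}$ recursively. Suppose $\delta_k\ge\delta_1$. Let $\xi_k=0$ for TR and $\xi_k=\|s_k\|/\delta_k$ for ARC, and put $y_k=g_k+\xi_ks_k$. By (19), $-y_k^{\mathrm T}s_k\ge p_k/2$ and $\|y_k\|\le2\|g_k\|$. Hence the matrix

$$H_k=\frac{y_ky_k^{\mathrm T}}{-y_k^{\mathrm T}s_k}+h_k\Big(I-\frac{s_ks_k^{\mathrm T}}{\|s_k\|^2}\Big)$$

satisfies

$$H_k\succ0,\qquad(H_k+\xi_kI)s_k=-g_k,\qquad\|H_k\|\le9\max\{\lambda_k,h_k\}.\tag{20}$$

The model built from $F(x_k)$, $g_k$ and $H_k$ is strictly convex and stationary at $s_k$. Also $\|s_k\|<\Delta_k$ by (19). So $s_k$ is the unique solution of the subproblem. The predicted decrease is

$$-\tfrac12g_k^{\mathrm T}s_k+\tfrac16\xi_k\|s_k\|^2\le\tfrac34p_k+\tfrac1{12}p_k<p_k.$$

These data give $\rho_k>1$, so the updating rule returns some $\delta_{k+1}\ge\delta_k$. The recursion continues.

*The objective.* Apply Lemma 3.3 to $F$, $x_k$ and $H_k$, using pairwise disjoint balls of radius at most $\min\{1,\|x_k\|/2\}$. Call the resulting functions $\varphi_k$, and put

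$$f=F+\sum_{k\ge1}\varphi_k.$$

By (17) and (20), $\|\nabla^2\varphi_k\|\le C\max\{\lambda_k,h_k\}\to0$. By Taylor's formula, the same bound holds for $\varphi_k$ and $\nabla\varphi_k$. The supports are disjoint, so the series converges uniformly with two derivatives. Consequently $f\in\mathcal F_n$ and $\|\nabla^2f\|\le L$.

Outside $B(0,26)$ we have $f=F>1>f(x_1)$, which gives A2. At $x_k$, the value, gradient and Hessian of $f$ are $h_k^M$, $g_k$ and $H_k$. Thus the exact method applied to $f$ generates precisely the points $x_k$, and $D_k=h_k^M$.

*Counting iterations.* Let $j\ge j_0$ and $D_k\le b^{j+1}$, that is, $h_k\le4^{-j-1}$. Let $k'$ be the first index with $h_{k'}\le4^{-j}$, and $k''$ the first with $h_{k''}<4^{-j}/2$. Then $h_{k'}\ge\frac34\,4^{-j}$ and $k'<k''\le k$. For $k'\le i<k''$, Lemma 3.2(c),(e) gives $\|g_i\|\le2Mb^j/e_j$, while $\lambda_kp_i\le\|g_i\|^2$. Summing over these $i$, we get

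$$\lambda_k\big((3/4)^M-2^{-M}\big)b^j\le\lambda_k(D_{k'}-D_{k''})\le k\,(2Mb^j/e_j)^2.$$

Therefore

$$k\ge c\lambda_ke_j^2b^{-j},\tag{21}$$

and (15) follows because $e_j\ge d_j$.

For (16), choose $j\ge j_0$ with $4^{-j-2}<h_k\le4^{-j-1}$. For $i\le k$, Lemma 3.2(d) gives $\|\nabla h(x_i)\|\ge w_{j+3}/8$. With (12), this yields $G_k\ge cb^j/e_j$. By (21), after decreasing $c$, we have $kG_k^2\ge c\lambda_kb^j\ge c\lambda_kD_k$. ■

The converse of Theorem 2.5 now follows from a suitable choice of $\{d_j\}$ and $\{\lambda_k\}$.

**THEOREM 3.5** *Fix $n\ge1$ and an exact method, and let $a$ be a positive non-increasing sequence.*

(a) *There are $f\in\mathcal F_n$ and $x_1$ with $D_k\ge a_k$ for all large $k$ if and only if $\Sigma_{(n+1)/4}(a)<\infty$.*

(b) *There are $f\in\mathcal F_n$ and $x_1$ with $G_k\ge a_k$ for all large $k$ if and only if $\Sigma_{(n+1)/2}(a)<\infty$.*

*Proof* Necessity follows from Theorem 2.5. For sufficiency, put $a_k^\circ=a_k$ in case (a) and $a_k^\circ=ka_k^2$ in case (b). Let

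$$A_i=2^i\max\{a_k^\circ:2^i\le k<2^{i+1}\},\qquad Q_i=\sum_{l\ge i}A_l^{q/2}.$$

In both cases $Q_0<\infty$, by Lemma 2.4. The numbers $\Lambda_i=(Q_i/Q_0)^{1/(4q)}$ decrease to zero, and

$$\sum_{i\ge0}\big(A_i/\Lambda_i^4\big)^{q/2}=\sqrt{Q_0}\sum_{i\ge0}\frac{Q_i-Q_{i+1}}{\sqrt{Q_i}}\le2Q_0.$$

In particular, $\bar a_i=2^{-i}A_i/\Lambda_i^2$ tends to zero. Define the integer $j(i)$ by $b^{j(i)+2}<\bar a_i\le b^{j(i)+1}$. Choose $i_0$ such that

$$\sum_{i\ge i_0}\big(A_i/\Lambda_i^4\big)^{q/2}\le1,\qquad\text{and}\qquad j(i)\ge j_0,\quad\Lambda_i\le cb^2/2\quad\text{for }i\ge i_0.$$

Apply Lemma 3.4 with

$$d_j^q=\sum_{i\ge i_0:\ j(i)=j}\big(A_i/\Lambda_i^4\big)^{q/2},\qquad\lambda_k=\Lambda_i\quad\text{for }2^i\le k<2^{i+1}.$$

If $i\ge i_0$, $2^i\le k<2^{i+1}$ and $j=j(i)$, then

$$c\lambda_kd_j^2b^{-j}\ge c\Lambda_i\,\frac{A_i}{\Lambda_i^4}\,\frac{b^2}{\bar a_i}=\frac{cb^22^i}{\Lambda_i}\ge2^{i+1}>k.$$

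So (15) forces $D_k>b^{j+1}\ge\bar a_i\ge a_k^\circ/\lambda_k^2$. This proves (a). In case (b), (16) gives $G_k^2\ge ca_k^2/\lambda_k\ge a_k^2$ for all large $k$. ■

*Remark 3* Lemma 2.2 fails for every exponent $q'\in(0,q)$, even within $\mathcal F_n$ and even if only convergence of the series is required. Otherwise the proof of Theorem 2.5 would give $\Sigma_{q'/2}(D)<\infty$ for all runs. This contradicts Theorem 3.5(a) with $a_k=k^{-1}(\log(k+1))^{-2/q'}$.

## 4. Asymptotic complexity analysis: Particular cases

We first apply the two theorems to rates with logarithmic factors. Part (c) below is the analogue of [15, Example 2.9]. It shows that the logarithmic gain cannot be required at every iteration.

**COROLLARY 4.1**

(a) *Under* A1–A2, *we have $kD_k\to0$, $kG_k\to0$ and*

$$\liminf_{k\to\infty}k(\log k)^{4/(n+1)}D_k=\liminf_{k\to\infty}k(\log k)^{2/(n+1)}G_k=0.$$

(b) *For each exact method and each $\theta>4/(n+1)$, some run on a function in $\mathcal F_n$ has $D_k\ge1/(k\log^\theta(k+1))$ for all large $k$. The same is true of $G_k$ for each $\theta>2/(n+1)$.*

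(c) *For each exact method and each sequence $\psi_k\to\infty$, some run on a function in $\mathcal F_n$ has $\limsup_kk\psi_kD_k=\infty$.*

*Proof* By Theorem 2.5 and Lemma 2.4, $2^jD_{2^j}\to0$ and $2^jG_{2^j}\to0$. Monotonicity then gives the two limits. The lower limits vanish because $\sum_k1/(k\log k)$ diverges. Part (b) is a case of Theorem 3.5.

For (c), choose $0=k_0<k_1<\cdots$ with $\psi_{k_i}\ge4^i$ for $i\ge1$, and put $a_k=2^{-i}/k_i$ for $k_{i-1}<k\le k_i$. Then $\Sigma_r(a)<\infty$ for every $r>0$, and $k_i\psi_{k_i}a_{k_i}\ge2^i$. Apply Theorem 3.5(a). ■

The dimension also appears in a finite-horizon worst-case quantity, the cumulative gap. The $\mathcal O(1/k)$ rate bounds it only by $\mathcal O(\log K)$.

**THEOREM 4.2**

(a) *Let* A1–A2 *hold, with $C$ as in Section* 2. *If $n\le3$, then $\sum_{k\ge1}D_k\le C$. If $n\ge4$ and $K\ge2$, then*

$$\sum_{k=1}^KD_k\le C(\log K)^{(n-3)/(n+1)}.$$

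(b) *Let $n\ge4$ and fix an exact method. Some run on a function in $\mathcal F_n$ has $\sum_kD_k=\infty$. Moreover, let $L$ be as in Lemma* 3.4. *Over all $f\in\mathcal F_n$ with $\|\nabla^2f\|\le L$, and all $x_1$ for which* A2 *holds with $R=26$, the supremum of $\sum_{k\le K}D_k$ has exact order $(\log K)^{(n-3)/(n+1)}$ as $K\to\infty$.*

*Proof* We use the identity

$$\sum_{k=1}^KD_k=\int_0^{D_1}\min\{K,N_D(t)\}\,dt.\tag{22}$$

With $J=\lceil\log_2K\rceil$, the integral is at most $D_1+\sum_{j=1}^Jt_jN_D(t_j)$. If $n\le3$, the exponent in (10) is at most one, so the last sum is at most $C$. If $n\ge4$, Hölder's inequality and (10) bound it by $CJ^{1-4/(n+1)}$. This proves (a).

The first claim of (b) is Corollary 4.1(b) with $\theta=1$. The upper bound for the supremum follows from (a), since $\|g_1\|\le26L$.

For the lower bound, let $K$ be large and let $J$ be the largest integer with $b^{-(j_0+J)}\le K$. Apply Lemma 3.4 with $d_j=J^{-1/q}$ for $j_0\le j<j_0+J$, with $\lambda_k=1$ for $k\le K$, and with all other terms equal to zero. For $j$ in this range, $cd_j^2b^{-j}\le K$. By (15), $D_k>b^{j+1}$ whenever $k<cd_j^2b^{-j}$. The same inequality holds for $k=1$. Hence

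$$\min\{K,N_D(b^{j+1})\}\ge\tfrac12cd_j^2b^{-j}.$$

Integrating in (22) over the intervals $[b^{j+2},b^{j+1}]$ gives

$$\sum_{k\le K}D_k\ge\tfrac12cb(1-b)J^{1-2/q}.$$

Here $J$ has order $\log K$, and $1-2/q=(n-3)/(n+1)$. ■

Table 1 collects these consequences.

**Table 1.** Critical powers $\theta$ in the rate $1/(k\log^\theta k)$, and worst-case cumulative gap, under A1–A2.

| $n$ | $\theta$ for $D_k$ | $\theta$ for $G_k$ | $\sum_{k\le K}D_k$ |
|---|---|---|---|
| 1 | $2$ | $1$ | bounded |
| 2 | $4/3$ | $2/3$ | bounded |
| 3 | $1$ | $1/2$ | bounded |
| $n\ge4$ | $4/(n+1)$ | $2/(n+1)$ | order $(\log K)^{(n-3)/(n+1)}$ |

Theorem 3.1 of [10] is stated for all gradient dominated functions of degree one. Our last result shows that, on this larger class, one function of two variables attains the rate $1/k$ at every iteration. So the improvements above do require convexity. The function is a spiral of the kind used in [1] to exhibit non-convergence, and here the $H_k$ are model matrices rather than exact Hessians.

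**THEOREM 4.3** *There is a function $f\in C^\infty(\mathbb R^2)$ with bounded Hessian and $f_*=0$ such that the set $\{f\le\exp(-2)\}$ is compact and $f\le\sqrt5\,\|\nabla f\|$ on it, and which has the following property. For any $\alpha\in(0,1]$ and $\delta_1>0$, there are $x_1$ in this set, an integer $k_0$ and matrices $0\prec H_k\preceq5I$ such that TR with these matrices gives $D_k=1/(k+k_0)$ for all $k$.*

*Proof* In polar coordinates $(r,\theta)$, let $f=0$ for $r\le1$, and

$$f=\exp\big(-\sigma+\sin(\sigma-\theta)\big),\qquad\sigma=\frac1{r-1},\qquad\text{for }r>1.$$

This function is smooth. Its Hessian is bounded and tends to zero as $r\to1$. For $r>2$ we have $f>\exp(-2)$. For $1<r\le2$, writing $\chi=\cos(\sigma-\theta)$,

$$\frac{\|\nabla f\|^2}{f^2}=\sigma^4(1-\chi)^2+\frac{\chi^2}{r^2}\ge(1-\chi)^2+\frac{\chi^2}4\ge\frac15.$$

Let $k_0$ be large, let $x_k$ be the point with $\sigma=\theta=\log(k+k_0)$, and put $s_k=x_{k+1}-x_k$. Then $D_k=1/(k+k_0)$ and $D_k/2\le\|g_k\|\le D_k$. The spiral $\theta=\sigma$, parametrized by $\sigma\ge1$, has speed at most 3, so $\|s_k\|\le3D_k$. The decrease $p_k=D_k-D_{k+1}$ is at least $D_k^2/2$. Hence, for large $k_0$ and all $k$,

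$$\tfrac12p_k\le-g_k^{\mathrm T}s_k\le\tfrac32p_k,\qquad\|s_k\|<\delta_1^\alpha\|g_k\|^\beta,$$

where the first estimate comes from Taylor's formula. The matrix

$$H_k=\frac{g_kg_k^{\mathrm T}}{-g_k^{\mathrm T}s_k}+I-\frac{s_ks_k^{\mathrm T}}{\|s_k\|^2}$$

satisfies $0\prec H_k\preceq5I$ and $H_ks_k=-g_k$. If $\delta_k\ge\delta_1$, then $s_k$ solves the subproblem and $\rho_k\ge4/3$, so $\delta_{k+1}\ge\delta_k$. By induction, the method generates the points $x_k$. ■

## 5. Conclusion

We have characterized the rates at which NSC algorithms with $\alpha+\beta=1$ and bounded model Hessians can be made to converge on a fixed convex function with bounded level sets. The $\mathcal O(1/k)$ bounds of [9,10] improve to the two summability conditions in (6), and neither condition can be strengthened. The exponents come from the volume of a spherical cap, so they depend on the dimension, whereas the power $\alpha$ has no effect on them. For the larger class of gradient dominated functions of degree one, no improvement is possible even in the plane.

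The Hessians of the examples in Section 3 are continuous, but we prescribe no modulus of continuity. Some restriction of this kind is unavoidable, because Hölder continuous exact Hessians give the classical trust-region method a better power of $k$ [16]. Lemma 2.2 does not depend on the algorithm and remains available in that setting. We do not know whether matching examples exist there, since Lemma 3.3 gives no control of a Hölder constant.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. 16 (2005), pp. 531–547.

[2] C. Bär and B. Hanke, *Local flexibility for open partial differential relations*, Comm. Pure Appl. Math. 75 (2022), pp. 1377–1415.

[3] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc. 362 (2010), pp. 3319–3363.

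[4] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. 195 (2022), pp. 553–603.

[5] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim. 20 (2010), pp. 2833–2852.

[6] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization. Part II: Worst-case function- and derivative-evaluation complexity*, Math. Program. 130 (2011), pp. 295–319.

[7] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *Evaluation complexity of adaptive cubic regularization methods for convex unconstrained optimization*, Optim. Methods Softw. 27 (2012), pp. 197–219.

[8] R.M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory 10 (1974), pp. 227–236.

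[9] R. Garmanjani, *A note on the worst-case complexity of nonlinear stepsize control methods for convex smooth unconstrained optimization*, Optimization 71 (2022), pp. 1709–1719.

[10] G.N. Grapiglia, J. Yuan, and Y. Yuan, *On the worst-case complexity of nonlinear stepsize control algorithms for convex unconstrained optimization*, Optim. Methods Softw. 31 (2016), pp. 591–604.

[11] G.N. Grapiglia, J. Yuan, and Y. Yuan, *Nonlinear stepsize control algorithms: Complexity bounds for first- and second-order optimality*, J. Optim. Theory Appl. 171 (2016), pp. 980–997.

[12] S. Gratton, C.-K. Sim, and Ph.L. Toint, *Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $\mathcal O(\epsilon^{-2})$*, preprint, 2024.

[13] C.-P. Lee and S.J. Wright, *First-order algorithms converge faster than $O(1/k)$ on convex problems*, in *Proceedings of the 36th International Conference on Machine Learning*, PMLR 97, 2019.

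[14] Yu. Nesterov and B.T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006), pp. 177–205.

[15] J.W. Siegel and S. Wojtowytsch, *A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces*, arXiv:2310.17610, 2023.

[16] C. Sirotenko, *On the universality of simple trust-region algorithms*, arXiv:2607.19647, 2026.

[17] Ph.L. Toint, *Nonlinear stepsize control, trust regions and regularizations for unconstrained optimization*, Optim. Methods Softw. 28 (2013), pp. 82–95.
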